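# Second-Order Proximal Consensus Optimization Without Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—The second-order proximal algorithm (SoPro) of Wu, Qu and Lu has been analyzed for costs with globally Lipschitz gradients, on which it also converges with its Hessians deleted. We ask whether the Hessians make that assumption unnecessary. We show that they do for a broad class of polynomially growing convex costs, which contains all convex quartics and a dense set of convex polynomials of each higher degree. A single choice of parameters gives linear convergence from every initial point, after a transient whose worst-case exponent we determine for regularly growing costs. For such costs of degree $p\ge 5/2$, we also find the sharp damping threshold for ultimate boundedness, which is proportional to $p-1$. For exponentially growing costs, SoPro can have arbitrarily large periodic orbits, whatever its penalty and scalar damping parameters.**

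***Index Terms*—consensus optimization, second-order method, non-Lipschitz gradient, integrator windup.**

## I. Introduction

In consensus optimization, the nodes of a network minimize a sum of private costs by exchanging messages with their neighbors. Most analyses require each cost to have a globally Lipschitz gradient. This excludes $\ell_p$ regression with $p>2$, polynomial costs of degree above two, and the powers of least-squares losses arising in fair federated learning [1].

First-order methods with a constant step-size, such as EXTRA [2], can diverge without this requirement [3]. The known remedies change the algorithm. They adapt the step-sizes during the run [4], [5], tailor the updates to a generalized smoothness condition [6], or solve proximal subproblems by inner iterations [7].

Second-order methods such as DQM [8], ESOM [9] and SoPro [10] take one Newton-type step per multiplier update. To our knowledge, their analyses and those of their successors [11]–[13] also assume Lipschitz gradients for the costs being approximated. In particular, [10] weakens the lower curvature bound to a local one but keeps the upper bound global. For merely convex local costs, its parameter condition makes the damping exceed the Hessian everywhere. Centralized Newton methods can dispense with Lipschitz gradients [14], but the proofs rest on descent of the objective, which a primal-dual iteration lacks.

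In this paper, we ask *how fast the costs may grow if SoPro, unmodified and with fixed parameters, is to converge from every initial point*. The results are as follows:

1) For a class of polynomially growing costs, SoPro converges globally. Neither its parameters nor its linear rate depend on the initial point. Deleting the Hessians destroys this property.
2) For regular growth of degree $p$, an initial error $E_0$ is reduced to $\varepsilon$ in $O(1+E_0^{(p-2)/(p-1)}+\log(1/\varepsilon))$ iterations. The exponent is optimal.
3) For regular growth of degree $p\ge5/2$, all trajectories enter a common bounded set if the damping exceeds $(p-1)/2$ times the norm of the penalty matrix. This constant is optimal on every graph.
4) For superpolynomial growth, no amount of scalar damping suffices in general.

Section II specifies the costs, and Section III recalls the algorithm. Section IV states the guarantees, Section V gives the matching examples, and Section VI concludes. The proofs are in the Appendix.

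Notations: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^TAx$, and $A^\dagger$ for the pseudo-inverse of $A$. The letters $c$ and $K$ denote positive constants that do not depend on the iterates and may change from line to line. A superscript $+$ marks the next iterate, and $\Delta V=V^+-V$.

## II. Problem Formulation

### A. Preliminaries

Let $\phi:\mathbb R^n\to\mathbb R$ be convex and twice differentiable, with a locally bounded Hessian $H=\nabla^2\phi$. If $\phi$ is homogeneous of degree $p$, Euler's identity gives $\nabla\phi(z)=\theta H(z)z$, where
$$\theta=1/(p-1).$$
We use two approximate versions of this identity.

We say that $\phi$ has *regular growth of degree* $p\in(2,\infty]$ if, as $\|z\|\to\infty$,
$$\lambda_{\min}(H(z))\to\infty,\qquad \frac{\lambda_{\max}(H(z))}{\lambda_{\min}(H(z))}=O(1),\qquad H(z)^{-1}\nabla\phi(z)=\theta z+o(\|z\|).\tag{1}$$
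The case $p=\infty$ means $\theta=0$. An example is $\cosh$.

The second version allows singular Hessians. We say that $\phi$ has *low-degree growth of degree* $p\in(2,4]$ if, for all large $z$ and all $y$,
$$\begin{gathered}\|H(z)\|\le K\|z\|^{p-2},\qquad \|z\|_{H(z)}^2\ge c\|z\|^p,\\ |\langle\nabla\phi(z)-\theta H(z)z,y\rangle|\le K\|z\|\big(\|y\|_{H(z)}+\|y\|\big).\end{gathered}\tag{2}$$

We call $\phi$ *admissible* if it has either regular growth of finite degree or low-degree growth. Both (1) and (2) are preserved by invertible affine changes of variable and by adding linear functions. For translations in (2), this follows from $\|H(z)\|^{1/2}=O(\|z\|)$.

### B. Distributed Optimization

The $N\ge2$ nodes of a connected undirected graph seek to solve
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\sum_{i=1}^N f_i(x).\tag{3}$$

**Assumption 1.** *(a) Each cost has the form*
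$$f_i(x)=\ell_i(x)+\sum_j\phi_{ij}(A_{ij}x),$$
*where $\ell_i$ is convex and twice differentiable with a Lipschitz gradient, and the $\phi_{ij}$ are admissible. For each $i$, the rows of $A_{i1},A_{i2},\dots$ are jointly linearly independent. The sum may be empty, and the degrees may differ.*

*(b) There are a minimizer $x^\star$ and $m>0$ such that $\langle\nabla F(x),x-x^\star\rangle\ge m\|x-x^\star\|^2$ for all $x$.*

In [10], the inequality in (b) is assumed only on compact sets. That local version implies (b) when the $A_{ij}$ have no common nonzero null vector, because $F$ then grows superquadratically. It also implies (b) when $F$ is a polynomial, because nonnegative polynomials $\pi$ of bounded degree satisfy $\int_0^1\pi\ge c\,\pi(0)$.

**Example 1.** Let $\phi_0$ be positively homogeneous of degree $p>2$, with a continuous positive definite Hessian away from the origin. If $\nabla^2\phi-\nabla^2\phi_0=o(\|z\|^{p-2})$, then (1) holds. Hence Assumption 1(a) covers:

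- every convex polynomial whose leading form has such a Hessian, which can be arranged by adding an arbitrarily small multiple of $\|x\|^p$;
- $\|Ax-b\|^p$, for any $A$ and $b$;
- $\sum_j|a_j^Tx-b_j|^p$, when the features $a_j$ are linearly independent, or when there are at least $2d-1$ of them in general position.

Up to degree four, no nondegeneracy is needed.

**Proposition 1.** *Assumption 1(a) holds, with at most one term $\phi_{ij}$, for every convex polynomial of degree at most four. It also holds in this form for $\sum_j|a_j^Tx-b_j|^p$ with $2<p\le4$ and arbitrary data.*

*Proof.* See Appendix A. □

## III. SoPro with Unbounded Hessians

Let $P$ be a Laplacian of the graph with positive edge weights, and let $\rho>0$. Set
$$L=\rho P\otimes I_d,\qquad \sigma=\|L\|,\qquad f(\mathbf x)=\sum_i f_i(x_i).$$
Given a block diagonal damping matrix $D$, SoPro [10] is the iteration
$$\mathbf x^{k+1}=\mathbf x^k-(\nabla^2f(\mathbf x^k)+D)^{-1}(\nabla f(\mathbf x^k)+L\mathbf x^k+\mathbf q^k),\tag{4}$$
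$$\mathbf q^{k+1}=\mathbf q^k+L\mathbf x^{k+1}.\tag{5}$$
An *initial point* is any pair with $\mathbf x^0\in\mathbb R^{Nd}$ and $\mathbf q^0\in\mathrm{Range}(L)$. With $\mathbf x^\star=\mathbf 1_N\otimes x^\star$ and $\mathbf q^\star=-\nabla f(\mathbf x^\star)\in\mathrm{Range}(L)$, the error is
$$E_k=\|\mathbf x^k-\mathbf x^\star\|+\|\mathbf q^k-\mathbf q^\star\|.$$

Node $i$ completes the rows of its matrices $A_{ij}$ to an invertible matrix $B_i$. We take
$$D=\alpha B^TB,\qquad B=\mathrm{diag}(B_1,\dots,B_N),\qquad\alpha>0.\tag{6}$$
If each node has at most one term $\phi_{ij}$, the rows can be chosen orthonormal, so that $D=\alpha I$.

The following informal picture motivates the analysis. Far from the optimum, the Hessian dominates $D$, and (4) is close to $\mathbf x^+=(1-\theta)\mathbf x$. The future iterates then sum to about $(p-2)\mathbf x$, and (5) accumulates all of them. This is integrator windup [15]. When a node next meets low curvature, the accumulated multiplier throws it outward again. We therefore track the anticipated multiplier $\mathbf q+(p-2)L\mathbf x$. This leads to a primal-dual cross term in the Lyapunov function, analogous to a Popov multiplier [16].

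## IV. Convergence Analysis

### A. Convergence Rate

In this subsection and its proofs, we translate $x^\star$ to the origin. We also subtract from every $\ell_i$ and $\phi_{ij}$ its linear part there, and replace $\mathbf q$ by $\mathbf q-\mathbf q^\star$. This preserves (4), (5) and Assumption 1. Using one index for all the terms, we have
$$f(\mathbf x)=\ell(\mathbf x)+\sum_j\phi_j(z_j),\qquad z_j=\Pi_jB\mathbf x,$$
where the $\Pi_j$ select disjoint groups of coordinates, $\nabla\ell(0)=0$, and $\nabla\phi_j(0)=0$. Let $p_j$ be the degree of $\phi_j$, and define
$$\chi_j(z)=\tfrac12\min\{\langle\nabla\phi_j(z),z\rangle,\|z\|^2\}\ge0.$$

The first lemma adapts the restricted strong convexity results of [2] and [10].

**Lemma 1.** *Under Assumption 1, there is $\mu>0$ such that, for all $\mathbf x$,*
$$\sum_j\chi_j(z_j)+\langle\nabla\ell(\mathbf x),\mathbf x\rangle+\tfrac14\|\mathbf x\|_L^2\ge\mu\|\mathbf x\|^2.\tag{7}$$

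*Proof.* See Appendix B. □

The next lemma replaces global smoothness. Its error term is only quadratic, although the Hessian is unbounded and the step $\zeta$ is arbitrary. We omit the index $j$.

**Lemma 2.** *Let $\phi$ be admissible of degree $p$ with $\nabla\phi(0)=0$. Let $\lambda=p-2$ and $\beta>0$. There are $r,R,c,K>0$ and $\eta\in[0,1/8]$ with the following property. Let $\psi(z)$ be $z$ minus its projection onto the ball of radius $r$ about the origin. For any $z$ and $\zeta$, put $z^+=z+\zeta$, $u=\nabla\phi(z)+\nabla^2\phi(z)\zeta$, and*
$$G=\langle u,z^++\lambda(\psi(z^+)-\psi(z))\rangle-\eta\|u\|\big(\|\psi(z^+)\|-\|\psi(z)\|\big).$$
*Then, with $s=1$,*
$$G\ge\chi(z)+\beta\|\psi(z)\|^2+c\|u\|^s\,\mathbf 1_{\{\|z\|>R\}}-K\|\zeta\|(\|z\|+\|\zeta\|).\tag{8}$$
*If $\phi$ has regular growth and $\|\nabla^2\phi(z)\|=O(\|z\|^{\bar p-2})$ at infinity, one may instead take $s=\bar p/(\bar p-1)$.*

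*Proof.* See Appendix C. □

These lemmas lead to the main result.

**Theorem 1.** *Suppose Assumption 1 holds, and fix any $P$ and $\rho$. There is $\alpha_0$ such that every $\alpha\ge\alpha_0$ admits a constant $C$ with the following property. From every initial point and for every $\varepsilon\in(0,1)$, the iterates of (4)–(6) satisfy*
$$E_k\le\varepsilon\qquad\text{for all }k\ge C\big(1+E_0^{\nu}+\log(1/\varepsilon)\big),\tag{9}$$
*with $\nu=1$. If all the $\phi_j$ have regular growth and $\|\nabla^2\phi_j(z)\|=O(\|z\|^{\bar p-2})$ at infinity, then (9) holds with*
$$\nu=\frac{\bar p-2}{\bar p-1}.$$

*Proof.* See Appendix D. □

Thus the initial point contributes only an additive delay. By Proposition 1, the theorem applies with $D=\alpha I$ to every consensus problem with convex quartic costs and $\nabla^2F(x^\star)\succ0$.

### B. Parameter Selection

Formula (17) gives $\alpha_0$ in terms of $\mu$ and the constants in Lemma 2, which involve the Hessians on a fixed ball. We do not claim that this value is sharp. The damping needed to control windup, however, has a sharp threshold that involves no curvature constant.

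**Theorem 2.** *Suppose every $f_i$ has regular growth of the same degree $p\in[5/2,\infty)$. Let $D=\alpha I$ with*
$$\alpha>\frac{p-1}{2}\,\sigma.\tag{10}$$
*Then there is a bounded set that contains $(\mathbf x^k,\mathbf q^k)$ for all large $k$, whatever the initial point.*

*Proof.* See Appendix E. □

Since $\sigma\le2\rho\max_i[P]_{ii}$, it suffices to take $\alpha>(p-1)\rho\max_i[P]_{ii}$.

## V. Worst-Case Examples

Fix any graph and any $P$. Let $d=1$ and $D=\alpha I$ with $\alpha>0$. Let $\omega$ be a unit eigenvector of $P$ for its largest eigenvalue. For an even convex $C^2$ function $\phi$, define
$$f_i(x)=\omega_i^2\phi(x/\omega_i)\ \text{ if }\omega_i\ne0,\qquad f_i=\phi\ \text{ otherwise}.\tag{11}$$
These costs do not depend on $\rho$ or $\alpha$. The plane $(\mathbf x,\mathbf q)=(x\omega,q\omega)$ is invariant under SoPro, and on it
$$x^+=x-\frac{\phi'(x)+\sigma x+q}{\phi''(x)+\alpha},\qquad q^+=q+\sigma x^+.\tag{12}$$

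**Theorem 3.** *Let $\phi$ have regular growth of degree $p\in(2,\infty]$, with $\phi''(x)=o((\phi'(x)/x)^2)$ as $x\to\infty$. If*
$$\alpha+\phi''(0)<\frac{p-1}{2}\,\sigma,$$
*then SoPro has periodic orbits of arbitrarily large amplitude on the instance (11).*

*Proof.* See Appendix F. □

The extra condition on $\phi''$ is automatic for finite $p$, and it holds for $\cosh x$ and $e^{x^2}$. Taking $\phi(x)=|x|^p/p+mx^2/2$ with small $m>0$ shows that the constant in (10) cannot be lowered on any graph. For $p=\infty$, the displayed inequality holds for all parameters. Theorems 1 and 3 therefore give a dichotomy.

**Corollary 1.** *Let $\phi$ satisfy the growth hypotheses of Theorem 3, with $\phi''(0)>0$. Some pair $(\rho,\alpha)$ makes SoPro converge on (11) from every initial point if and only if $p<\infty$.*

The last result shows that the exponent in Theorem 1 is optimal and that the Hessians are essential.

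**Proposition 2.** *Consider (11) with $\phi(x)=|x|^p/p+x^2/2$, $2<p<\infty$, and any $\rho,\alpha>0$.*

*(a) There are initial points with arbitrarily large $E_0$ such that $\|\mathbf x^k-\mathbf x^\star\|\ge1$ for all $k\le cE_0^{(p-2)/(p-1)}$.*

*(b) If the Hessian is deleted from (4), some trajectories with $\mathbf q^0=0$ diverge.*

*Proof.* See Appendix G. □

## VI. Conclusion

The Hessians in SoPro allow one fixed tuning to work from every initial point on costs whose curvature is unbounded. Within the regular class of Section V, polynomial growth is exactly the limit of this ability. The degree determines both the length of the transient and the damping threshold for ultimate boundedness. Two questions remain open: the least damping that guarantees convergence, and whether Theorem 1 extends to all convex polynomials of degree six or more.

## Appendix

### A. Proof of Proposition 1

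For regression, restrict the cost to the span of the $a_j$. The first two bounds in (2) are then immediate. With $h_j=p(p-1)|a_j^Tz-b_j|^{p-2}$, we have $\nabla\phi-\theta Hz=-\theta\sum_jh_jb_ja_j$. Its inner product with $y$ has absolute value at most $(\sum_jh_jb_j^2)^{1/2}\|y\|_H$. Since $p\le4$, this is at most $K\|z\|\|y\|_H$.

For a convex polynomial of degree at most four, move the affine part into $\ell_i$. Write the rest as $F_2+F_3+F_4$, with $F_n$ homogeneous of degree $n$. Its Hessian is $H(z)=H_0+H_1(z)+H_2(z)$, with $H_n$ homogeneous of degree $n$.

The form $F_4$ is convex and nonnegative. Its zero set is therefore a subspace $\mathcal Z$, along which $F_4$ is translation invariant. For $v\in\mathcal Z$, we get $H(tv)=H_0+tH_1(v)\succeq0$ for all real $t$. Hence $H_1(v)=0$, and $F_3$ is also invariant along $\mathcal Z$.

Let $\tilde F_2(x)=\min_{v\in\mathcal Z}F_2(x+v)$, and move the nonnegative quadratic form $F_2-\tilde F_2$ into $\ell_i$. What remains, $\phi=\tilde F_2+F_3+F_4$, is convex by partial minimization. It is a function on $\mathcal Z^\perp$, where $F_4$ is positive definite, so the first two bounds in (2) hold.

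Now let $H$ and $H_n$ refer to $\phi$. Then $\nabla\phi-Hz/3=H_1(z)z/6+O(\|z\|)$. We bound the cubic part by a discriminant argument of the kind used in [17]. Nonnegativity of the quadratic $t\mapsto z^TH(ty)z$, together with the symmetry of derivatives, gives
$$|y^TH_1(z)z|\le2\|z\|_{H_0}\|y\|_{H_2(z)}.$$
Nonnegativity of $t\mapsto y^TH(tz)y$ gives $\|y\|_{H_2(z)}\le\|y\|_{H(z)}+\|y\|_{H_0}$. The last bound in (2) follows.

### B. Proof of Lemma 1

Both (1) and (2) imply $\|z\|^2_{H(z)}/\|z\|^2\to\infty$. The function $t\mapsto\langle\nabla\phi_j(tz),z\rangle$ is nonnegative for $t\geq0$, so the mean value theorem on $[1/2,1]$ yields
$$\langle\nabla\phi_j(z),z\rangle/\|z\|^2\to\infty\quad\text{as }\|z\|\to\infty.\tag{13}$$

Suppose the left side of (7) is $o(t_n^2)$ along a sequence $\mathbf x^n$ with $t_n=\|\mathbf x^n\|>0$. Pass to a subsequence with $t_n\to t\in[0,\infty]$ and $\mathbf x^n/t_n\to\mathbf e$. All terms are nonnegative, so $L\mathbf e=0$. Assumption 1(b) then gives
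$$\langle\nabla f(\tau\mathbf e),\tau\mathbf e\rangle\ge m\tau^2/N\quad\text{for all }\tau.$$
Each of the three cases contradicts this.

- If $0<t<\infty$, continuity gives $\langle\nabla f(t\mathbf e),t\mathbf e\rangle=0$.
- If $t=0$, differentiability of the gradients at the origin gives $\mathbf e^T\nabla^2f(0)\mathbf e=0$.
- If $t=\infty$, then (13) forces $\Pi_jB\mathbf e=0$ for all $j$. Since $\nabla\ell$ is Lipschitz, $\langle\nabla f(t_n\mathbf e),t_n\mathbf e\rangle=\langle\nabla\ell(\mathbf x^n),\mathbf x^n\rangle+o(t_n^2)=o(t_n^2)$.

### C. Proof of Lemma 2

By (13), choose $r$ such that $\langle\nabla\phi(z),z\rangle\ge2\beta\|z\|^2$ for $\|z\|\ge r$. Then $\langle\nabla\phi(z),z\rangle\ge\chi(z)+\beta\|\psi(z)\|^2$ everywhere. The map $\psi$ is monotone and nonexpansive, and $\|\Delta\psi-\zeta\|\le2r$.

On any fixed ball $\|z\|\le R$, the Hessian is bounded and $\|u\|\le K(\|z\|+\|\zeta\|)$. Hence $G\ge\langle\nabla\phi(z),z\rangle-K\|\zeta\|(\|z\|+\|\zeta\|)$, which gives (8) there. It remains to find $R$ such that
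$$G\ge(\beta+1)\|z\|^2+c\|u\|^s-K\|\zeta\|\|z\|\quad\text{for }\|z\|>R.\tag{14}$$
Write $H=H(z)$ and $y=z^++\lambda\zeta=z+\zeta/\theta$.

*Regular growth.* Let $\kappa\ge1$ bound the condition number of $H$ for large $z$, and fix any $\eta\in(0,1/(8\kappa)]$. By (1),
$$v:=H^{-1}u=\zeta+\theta z+w,\qquad w=w(z)=o(\|z\|).$$
Thus $y=(v-w)/\theta$ and $z^+=(1-\theta)z+v-w$. In particular,
$$\Delta\|\psi\|\le\|v\|+\|w\|-\theta\|z\|+r.$$
Since $\langle u,v\rangle\ge\|u\|\|v\|/\kappa$, for all large $z$ we obtain
$$\begin{aligned}G&\ge\|u\|\Big[\big(\tfrac1{\theta\kappa}-\eta\big)\|v\|+\eta\theta\|z\|-\big(\tfrac1\theta+\eta\big)\|w\|-(2\lambda+\eta)r\Big]\\&\ge\tfrac{\eta\theta}2\|u\|(\|v\|+\|z\|).\end{aligned}\tag{15}$$

Half of this bound dominates $c\|u\|^s$. This is clear for $s=1$. For $s=\bar p/(\bar p-1)$, it follows from $\|u\|\le K(\|v\|+\|z\|)^{\bar p-1}$.

If $\|\zeta\|<\theta\|z\|/2$ and $z$ is large, then $\|u\|\ge\lambda_{\min}(H)\theta\|z\|/4$, so the other half dominates $(\beta+1)\|z\|^2$. Otherwise, $(\beta+1)\|z\|^2\le K\|\zeta\|\|z\|$. This proves (14).

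*Low-degree growth.* Take $\eta=0$. We have $u=\theta Hy+(\nabla\phi-\theta Hz)$. Hence (2) and $\|H\|^{1/2}\le K\|z\|$ give $\|u\|\le K\|z\|(\|y\|_H+\|z\|)$. By (2) and Young's inequality,
$$\begin{aligned}G-\|u\|&\ge\langle u,y\rangle-(2\lambda r+1)\|u\|\\&\ge\theta\|y\|_H^2-K\|z\|(\|y\|_H+\|y\|+\|z\|)\\&\ge\tfrac\theta2\|y\|_H^2-K_0\|z\|(\|z\|+\|\zeta\|)\end{aligned}$$
for all large $z$, with a fixed $K_0$.

For a small fixed $\gamma>0$, the bound $\|\zeta\|\le\gamma\|z\|$ implies
$$\|y\|_H\ge\|z\|_H-\|\zeta\|_H/\theta\ge c\|z\|^{p/2}.$$
In this case, $\frac\theta2\|y\|_H^2\ge(K_0+\beta+1)\|z\|^2$ for large $z$. If instead $\|\zeta\|>\gamma\|z\|$, then $(K_0+\beta+1)\|z\|^2\le K\|\zeta\|\|z\|$. Both cases give (14).

### D. Proof of Theorem 1

Let $a\ge1$ be an upper bound on the numbers $p_j-1$. Put $b=\|B^{-1}\|$ and $\beta=a^2b^2\sigma$. Apply Lemma 2 to every $\phi_j$ with this $\beta$ and with $s=2-\nu$. For one iteration, define
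$$\boldsymbol\delta=\mathbf x^+-\mathbf x,\qquad\zeta_j=\Pi_jB\boldsymbol\delta,\qquad\mathbf g=\nabla\ell(\mathbf x)+\nabla^2\ell(\mathbf x)\boldsymbol\delta.$$
Let $u_j$ and $G_j$ be as in Lemma 2, and let $J=\{j:\|z_j\|>R_j\}$. Equation (4) reads
$$\mathbf q=-\alpha B^TB\boldsymbol\delta-\mathbf g-L\mathbf x-B^T\sum_j\Pi_j^Tu_j.\tag{16}$$
Consequently,
$$\pi_j:=\Pi_jB^{-T}\mathbf q=-u_j-\alpha\zeta_j-t_j,\qquad t_j=\Pi_jB^{-T}(\mathbf g+L\mathbf x).$$

The Lyapunov function is $V=V_0+\sum_j\Phi_j(z_j,\pi_j)$, where
$$V_0=\tfrac12\|\mathbf q\|_{L^\dagger}^2+\tfrac\alpha2\|B\mathbf x\|^2,\qquad\Phi_j(z,\pi)=\lambda_j\langle\pi,\psi_j(z)\rangle+\eta_j\|\pi\|\|\psi_j(z)\|.$$
We have $|\sum_j\Phi_j|\le ab\|\mathbf q\|\|B\mathbf x\|\le\sqrt{\beta/\alpha}\,V_0$. So for $\alpha\ge4\beta$, the function $V$ lies between two positive multiples of the squared error.

Write $\mathcal R=\|\boldsymbol\delta\|(\|\mathbf x\|+\|\boldsymbol\delta\|)$. The constants multiplying $\mathcal R$ below do not depend on $\alpha$.

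Since $\mathbf q\in\mathrm{Range}(L)$, the first term of $V_0$ changes by $\langle\mathbf q,\mathbf x^+\rangle+\frac12\|\mathbf x^+\|_L^2$. Substituting (16) gives
$$\Delta V_0=-\sum_j\langle u_j,z_j^+\rangle-\langle\mathbf g,\mathbf x^+\rangle-\tfrac\alpha2\|B\boldsymbol\delta\|^2+\tfrac12\|\boldsymbol\delta\|_L^2-\tfrac12\|\mathbf x\|_L^2.$$
Smoothness of $\ell$ gives $\langle\mathbf g,\mathbf x^+\rangle\ge\langle\nabla\ell(\mathbf x),\mathbf x\rangle-K\mathcal R$.

We change the two arguments of $\Phi_j$ in turn. Since $\psi_j$ is monotone and nonexpansive,
$$\Phi_j(z_j^+,\pi_j)-\Phi_j(z_j,\pi_j)\le-\lambda_j\langle u_j,\Delta\psi_j\rangle+\eta_j\|u_j\|\Delta\|\psi_j\|+\tfrac\alpha8\|\zeta_j\|^2+a\|t_j\|\|\zeta_j\|.$$
The first two terms on the right equal $\langle u_j,z_j^+\rangle-G_j$, and the last is at most $K\mathcal R$. Next, with $\Psi^2=\sum_j\|\psi_j(z_j)\|^2\le\|B\mathbf x\|^2$,
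$$\begin{aligned}\sum_j\big[\Phi_j(z_j^+,\pi_j^+)-\Phi_j(z_j^+,\pi_j)\big]&\le ab(\Psi+\|B\boldsymbol\delta\|)\|L\mathbf x^+\|\\&\le\beta\Psi^2+\tfrac14\|\mathbf x\|_L^2+K\mathcal R.\end{aligned}$$
Adding these estimates and applying (8) and (7), we obtain
$$\Delta V\le-\mu\|\mathbf x\|^2-\tfrac{3\alpha}8\|B\boldsymbol\delta\|^2-c\sum_{j\in J}\|u_j\|^s+K_\star\mathcal R,$$
where $K_\star$ is independent of $\alpha$. Set
$$\alpha_0=\max\{4\beta,\ 4b^2K_\star+2b^2K_\star^2/\mu\}.\tag{17}$$
For $\alpha\ge\alpha_0$, Young's inequality gives $K_\star\mathcal R\le\frac\mu2\|\mathbf x\|^2+\frac\alpha4\|B\boldsymbol\delta\|^2$. Therefore
$$\Delta V\le-c\,\mathcal D,\qquad\mathcal D=\|\mathbf x\|^2+\|\boldsymbol\delta\|^2+\sum_{j\in J}\|u_j\|^s.$$

Now fix $\alpha$. For $j\notin J$, we have $\|u_j\|\le K(\|\mathbf x\|+\|\boldsymbol\delta\|)$. Hence (16) implies $V\le K\max\{\mathcal D,\mathcal D^{2/s}\}$, and so
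$$V^+\le V-c\min\{V,V^{s/2}\}.$$
While $V\ge1$, concavity shows that $V^{1-s/2}$ falls by at least $c(1-s/2)$ per iteration. This phase lasts $O(1+E_0^{2-s})$ iterations. Afterwards $V^+\le(1-c)V$, which proves (9).

### E. Proof of Theorem 2

We use the original coordinates. Let $\lambda=p-2$, and note that $\theta\le2/3$. By (10), we can choose $\sigma'\in(\sigma,2\alpha\theta)$. Put $\Gamma=\sigma'I-L\succ0$ and
$$U_0=\tfrac12\|\mathbf q+\lambda L\mathbf x\|_{L^\dagger}^2+\tfrac{\lambda}{2\theta}\|\mathbf x\|_\Gamma^2.$$
Let $\boldsymbol\delta=\mathbf x^+-\mathbf x$, $\mathbf y=\mathbf x+\boldsymbol\delta/\theta$, and $\mathbf u=\nabla f(\mathbf x)+\nabla^2f(\mathbf x)\boldsymbol\delta$. Then $\mathbf q=-\mathbf u-\alpha\boldsymbol\delta-L\mathbf x$, and $\mathbf q+\lambda L\mathbf x$ changes by $L\mathbf y$. Hence
$$\Delta U_0=-\langle\mathbf u+\alpha\boldsymbol\delta,\mathbf y\rangle+(\lambda-1)\langle\mathbf x,L\mathbf y\rangle+\tfrac12\|\mathbf y\|_L^2+\tfrac\lambda{2\theta}\Delta\|\mathbf x\|_\Gamma^2.$$
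Substituting $L=\sigma'I-\Gamma$ and $\boldsymbol\delta=\theta(\mathbf y-\mathbf x)$ gives
$$\begin{aligned}\Delta U_0={}&-\langle\mathbf u,\mathbf y\rangle+(\alpha\theta+(\lambda-1)\sigma')\langle\mathbf x,\mathbf y\rangle\\&-\big(\alpha\theta-\tfrac{\sigma'}2\big)\|\mathbf y\|^2-\tfrac1{2\theta}\|\boldsymbol\delta\|_\Gamma^2-\tfrac{2-3\theta}{2\theta}\|\mathbf x\|_\Gamma^2.\end{aligned}$$
Since $\mathbf x=\mathbf y-\boldsymbol\delta/\theta$, the second line is at most $-4c_1Y$ for some $c_1>0$, where $Y=\|\mathbf x\|^2+\|\mathbf y\|^2$.

Let $U=U_0+\eta\sum_i\|q_i\|\|x_i\|$. We have $\|\mathbf q+\mathbf u\|+\|\Delta\mathbf q\|\le K\sqrt Y$. Therefore, with $K_1,K_2$ independent of $\eta$,
$$\Delta U\le-(4c_1-\eta K_2)Y-\sum_iT_i,$$
where
$$T_i=\langle u_i,y_i\rangle-\eta\|u_i\|\Delta\|x_i\|-K_1|\langle x_i,y_i\rangle|.$$
By (1) and local boundedness, there are $\kappa\ge1$ and $M_0>0$ such that every Hessian $H$ of every $f_i$ satisfies
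$$\|Hy\|\|y\|\le\kappa\|y\|_H^2+M_0\|y\|^2.$$
Here $\kappa$ is the condition number bound at infinity. Fix $\eta=\min\{1/(8\kappa),c_1/K_2,c_1/M_0\}$.

First suppose $\|x_i\|>R$, with $R$ large. The derivation of (15) applies with $r=0$, so the first two terms of $T_i$ sum to at least $\frac{\eta\theta}2\|u_i\|\|x_i\|$. Moreover, $\theta\|y_i\|\le\|u_i\|/\lambda_{\min}(H)+o(\|x_i\|)$. For sufficiently large $R$, this gives
$$T_i\ge\|u_i\|-c_1\|x_i\|^2.$$

Now suppose $\|x_i\|\le R$. Then $H$ is bounded, $u_i=\theta Hy_i+O(1)$, and $\|\delta_i\|\le\theta(\|y_i\|+R)$. Thus
$$T_i\ge\theta\|y_i\|_H^2-\eta\theta^2\|Hy_i\|\|y_i\|-K(1+\|y_i\|)\ge-2c_1\|y_i\|^2-K.$$

Together these yield $\Delta U\le K-c_1Y-\sum_{\|x_i\|>R}\|u_i\|$. The function $U$ is comparable to $(\|\mathbf x\|+\|\mathbf q\|)^2$, and
$$\|\mathbf x\|+\|\mathbf q\|\le K\Big(1+Y+\sum_{\|x_i\|>R}\|u_i\|\Big).$$
Hence $U^+\le U-c\sqrt U+K$. With these constants, every trajectory eventually satisfies $U\le(2K/c)^2+K$ and continues to do so.

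### F. Proof of Theorem 3

Write $g=\phi'$ and $h=\phi''$. The map (12) is odd. It therefore suffices to find, for arbitrarily large $Q$, a trajectory from some $(-\xi,-Q)$ to $(\xi,Q)$.

By (1), for fixed $\gamma>0$ and as $Q\to\infty$,
$$\frac{g(x)+\sigma x+q}{h(x)+\alpha}=(\theta+o(1))x\quad\text{uniformly for }x\ge\gamma Q,\ |q|\le Q.\tag{18}$$
In this range the numerator exceeds $1$.

*An auxiliary sequence.* For $Q\ge2$ and $0\le\xi\le Q/\sigma$, let $(x_0,q_0)=(-\xi,-Q)$ and obtain $x_1$ from (12). For $k\ge1$, set
$$q_k=q_{k-1}+\sigma x_k,\qquad x_{k+1}=x_k-\frac{\max\{1,\ g(x_k)+\sigma x_k+\min\{q_k,Q\}\}}{h(x_k)+\alpha}.$$
The sequence $x_1,x_2,\dots$ is strictly decreasing and has no finite limit. Let $n\ge1$ be the first index with $x_n\le\xi$. Put $\tau=1$ if $n=1$, and otherwise
$$\tau=n-1+\frac{x_{n-1}-\xi}{x_{n-1}-x_n}.$$
Define
$$Z=\sigma\big(x_1+\dots+x_{n-1}+(\tau-n+1)\xi\big)-2Q.$$
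Both $\tau$ and $Z$ are continuous in $(\xi,Q)$, because their formulas for $n$ and $n+1$ agree when $x_n=\xi$.

*Boundary behavior.* By (18), the bound $\xi\ge\gamma Q$ implies $x_1<0$ for large $Q$. So at $\xi=Q/\sigma$, we have $n=1$ and $Z=-Q<0$.

At $\xi=0$, we have $x_1=Q/(h(0)+\alpha)$, and $x_k/x_1\to(1-\theta)^{k-1}$ for each fixed $k$. The hypothesis says that $\sigma\sum_{k\ge0}(1-\theta)^k>2(h(0)+\alpha)$. Hence $Z>0$ at $\xi=0$ for large $Q$.

Furthermore, $n\to\infty$ uniformly on the zeros of $Z$ as $Q\to\infty$. To see this, suppose $n$ stays bounded along such zeros. Since $Z<0$ when $n=1$, we have $n\ge2$ and $x_1\ge2Q/(\sigma n)$. Repeated use of (18) gives $\xi\ge x_n\ge\gamma Q$ for some fixed $\gamma>0$. This forces $x_1<0$, a contradiction.

*Closing the orbit.* Fix a large $Q_1$ and an integer $n_0$ exceeding the maximum of $\tau$ on $Q=Q_1$. Choose $Q_2>Q_1$ such that $\tau>n_0$ at all zeros of $Z$ with $Q=Q_2$. By compactness, for large $K$ the function
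$$\tilde Z=\tau-n_0+K(Q-Q_1)|Z|$$
is positive on $Q=Q_2$. It is negative on $Q=Q_1$.

The Poincaré–Miranda theorem [18] states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second on the other pair. Apply it to $Z$ and $\tilde Z$ in the coordinates $(\sigma\xi/Q,Q)\in[0,1]\times[Q_1,Q_2]$. At the common zero, $\tau=n=n_0$, so $(x_n,q_n)=(\xi,Q)$.

*The truncations are inactive.* At this zero, $x_1,\dots,x_n\ge0$, so $q_k$ increases from $-Q$ to $Q$. The minimum is therefore inactive.

Suppose $g(x_j)+\sigma x_j+q_j<1$ for some $1\le j<n$. Then $q_j<1$ and $x_j\le X$, where $g(X)=Q+1$. By (1), the ratio $g(x)/x$ is eventually increasing and tends to infinity. Hence $X=o(Q)$. The hypothesis $h=o((g/x)^2)$ also gives $\bar h:=\max_{[0,X]}h=o(Q^2/X^2)$.

Let $l>j$ be the first index with $q_l\ge Q/2$. Each step from $l$ to $n$ has length at least $Q/(2(\bar h+\alpha))$, so $n-l\le2X(\bar h+\alpha)/Q$. Thus
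$$q_n\le Q/2+\sigma X+2\sigma X^2(\bar h+\alpha)/Q=Q/2+o(Q).$$
For large $Q_1$, this contradicts $q_n=Q$. The auxiliary sequence therefore follows (12) up to time $n$, and oddness extends it to a periodic orbit with $Q\ge Q_1$.

### G. Proof of Proposition 2

(a) Start (12) at $(X,-X^{p-1})$, so that $E_0=X+X^{p-1}$. Write $x=tX$ and $q=-\gamma X^{p-1}$. As $X\to\infty$, uniformly for $t\in[1/2,2^{p-1}]$ and $\gamma\in[1/2,1]$,
$$x^+/X=(1-\theta)t+\theta\gamma t^{2-p}+o(1).$$
By the weighted AM–GM inequality, the main term is at least $\gamma^\theta\ge2^{-\theta}>1/2$. It is at most $(1-\theta/2)2^{p-1}$.

For large $X$, it follows that $t$ stays in its interval as long as $\gamma\ge1/2$. Each iteration raises $q$ by at most $\sigma2^{p-1}X$. Hence $x\ge X/2\ge1$ for all $k\le X^{p-2}/(2^p\sigma)$.

(b) Without the Hessian, $x^+=x-(\phi'(x)+\sigma x+q)/\alpha$. If $|x|$ is large and $|q|\le2\sigma|x|$, then $|x^+|\ge2|x|$ and $|q^+|\le2\sigma|x^+|$. Divergence from $q^0=0$ and any large $x^0$ follows by induction.
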